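# Nested Non-Adaptive Policies for 20 Questions Target Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

A target drawn uniformly from $[0,1]$ is to be located, with least mean squared error, from noisy answers to $n$ yes/no questions fixed in advance. The dyadic policies of Variani, Lahouel, Bar-Hen and Jedynak reach distortion $\exp(-\Theta(\sqrt n))$. The best exponent known for arbitrary non-adaptive policies, due to Merhav, comes from quantizing the target and protecting the result with a block code. This paper exhibits a *nested* policy with a strictly larger exponent on every binary input channel whose Bhattacharyya coefficient lies in $(0,(\sqrt{33}-5)/2)$. A new lower bound on the distortion of all non-adaptive policies is also derived. Together, the two results show that the exponent lost to noise is $\Theta(1/\beta)$ as the Bhattacharyya distance $\beta$ of the channel grows. Quantization followed by block coding loses $\Omega(\ln\beta/\beta)$, whatever the code, and so does every policy made of parity questions.

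## 1. Introduction

Let $X$ be uniform on $[0,1]$. A non-adaptive policy lists $n$ measurable sets, asks whether $X$ lies in each of them, and forms an estimate $\hat X_n$ from the answers. Its distortion is $D_n=\mathbb E[(X-\hat X_n)^2]$. With truthful answers, asking for the first $n$ binary digits is optimal and gives $D_n=4^{-n}/12$. The distortion then decays with exponent $2\ln2$.

Suppose now that each answer goes through a memoryless channel with output densities $f_0,f_1$. Put
$$Z=\int\sqrt{f_0f_1},\qquad \beta=-\ln Z,$$
and assume $0<Z<1$. Let $D_n^*$ be the least distortion of a non-adaptive policy. Throughout, $E^*$ denotes an arbitrary limit point of $-\frac1n\ln D_n^*$, so that every bound on $E^*$ holds for both the lower and the upper limit.

Variani et al. [1] studied policies that ask for each binary digit of $X$ several times. They proved that their Aurelian policy has $\ln D_n=-\Theta(\sqrt n)$, and conjectured that it is optimal among non-adaptive policies. Block codes do better, since they give exponential decay [2, 3, 4]. Merhav [3] combined a uniform quantizer with a random or expurgated code. For binary inputs his result reads (see Section 7.7)
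$$E^*\ge E_{\rm M}:=\max_{\rho\ge1}\frac{2\rho}{\rho+2}\,\ln\frac{2}{1+Z^{1/\rho}}. \tag{1}$$

That scheme protects all digits equally, although they matter unequally. Can unequal protection raise the exponent? For the Gaussian channel of unlimited bandwidth it cannot, by a theorem of Burnashev [5]. Weinberger and Merhav [6] proposed the idea for the band-limited Gaussian channel, but could not show a gain. Chung et al. [4] showed that two-level superposition codes improve on random block codes at a prescribed resolution. We know of no published exponent larger than (1), in which the resolution is optimized.

The known converse is also far from (1). For the binary symmetric channel with crossover probability $p\to0$, the bounds of [3] only place the loss $2\ln2-E^*$ between the orders $p^{1/3}$ and $\ln\ln(1/p)/\ln(1/p)$.

We prove that unequal protection does raise the exponent:
$$E^*>E_{\rm M}\qquad\text{whenever}\quad Z<\frac{\sqrt{33}-5}{2}=0.372\ldots \tag{2}$$
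This covers the binary symmetric channels with $p\le0.035$ and the erasure channels with erasure probability at most $0.37$. We also determine the order of the loss. Uniformly over binary input channels, as $\beta\to\infty$,
$$\frac{\pi^2/3-o(1)}{\beta}\ \le\ 2\ln2-E^*\ \le\ \frac{13.52+o(1)}{\beta}. \tag{3}$$
For the binary symmetric channel the loss is therefore $\Theta(1/\ln(1/p))$. Neither of the earlier bounds has this order.

## 2. Equivalent coding problem

A policy is a measurable map $c:[0,1]\to\{0,1\}^n$, which gives the true answers, together with an estimator. We write $d$ for the Hamming distance and
$$h(a)=-a\ln a-(1-a)\ln(1-a),\qquad \lambda(a)=h'(a)=\ln\frac{1-a}{a}.$$

Two families of policies serve for comparison.

- A *separated* policy quantizes $X$ to $e^{nR}$ levels and sends the index with a block code of average error probability $e^{-nF+o(n)}$. Its exponent is taken to be $\min(2R,F)$. This is the exponent of its distortion when indices are assigned to codewords at random. The bound (1) is obtained in this way.
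- A *parity* policy asks for sums modulo 2 of finitely many binary digits of $X$. This family contains the policies of [1] and all linear codes, with or without unequal protection.

Our policy belongs to neither family. It sends nearby targets to a common Hamming ball, at several scales at once. The gain has a simple source. Keeping a margin $\varepsilon n$ around a single word costs a rate $h(\varepsilon)\approx\varepsilon\ln(1/\varepsilon)$. Keeping the same margin around a ball of radius $an$ costs only $\varepsilon\lambda(a)$.

Codes made of such clouds go back to Cover [7]. Packing and existence bounds for two protection classes were given by Bassalygo et al. [8]. Expurgation of two-level superposition codes was studied by Averbuch, Weinberger and Merhav [9], and the two-level form of our constraint (5) appears in their equations (49)–(50). We also use type counting [10] and Harper's isoperimetric theorem [11]. What is added here is the use of these tools over many scales, and the designs that give (2) and (3).

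## 3. End-To-End Distortion

The distortion is governed by how fast the distance between answer words grows with the distance between targets. All proofs are in the Appendix.

**Theorem 1.**

(a) *Let $c_1,\dots,c_M\in\{0,1\}^n$. Split $[0,1]$ into $M$ equal intervals, assign $c_i$ to the $i$-th, and estimate $X$ by the midpoint of a most likely interval. Then*
$$\sup_x\mathbb E[(\hat X_n-x)^2\mid X=x]\le\frac1{M^2}\max_i\sum_{j=1}^M(|i-j|+1)^2Z^{d(c_i,c_j)}.$$

(b) *If some policy has distortion $D_n$, then there are words $c_1,\dots,c_M\in\{0,1\}^n$, with $M\ge D_n^{-1/2}e^{-O(\sqrt n)}$, such that*
$$d(c_i,c_j)>\frac2\beta\ln|i-j|\qquad\text{for all } i\ne j.$$
*The implied constant depends only on the channel.*

## 4. Nested Coding Scheme

We first bound what any policy can do. Applying the isoperimetric inequality to the words of Theorem 1(b), one scale after another, gives the following.

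**Theorem 2.** *For every binary input channel with $0<Z<1$,*
$$E^*\le2\int_0^{1/2}\frac{\beta\lambda(a)}{\beta+\lambda(a)}\,da. \tag{4}$$
*As $\beta\to\infty$, the right side equals $2\ln2-(\pi^2/3-o(1))/\beta$.*

The two families of Section 2 lose a further logarithmic factor.

**Proposition 1.** *As $\beta\to\infty$, every exponent $E$ attained by separated policies or by parity policies satisfies*
$$2\ln2-E\ge(\ln2-o(1))\frac{\ln\beta}{\beta}.$$

We now describe a policy that avoids this factor. A *design* is a law $P$ of bits $(U_1,\dots,U_m)$ together with rates $r_1,\dots,r_m>0$. Write $U^j=(U_1,\dots,U_j)$, with $U^0$ empty, and $R_\ell=r_\ell+\dots+r_m$.

**Definition 1.** An *$\ell$-confusion* is a joint law of $U^m\sim P$ and a further bit $A$, such that $(U^{\ell-1},A)$ has the same law as $(U^{\ell-1},U_m)$ and
$$I(A;U^j\mid U^{\ell-1})\le r_\ell+\dots+r_j\qquad(\ell\le j\le m). \tag{5}$$
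The design is *admissible* if, for every $\ell\in\{1,\dots,m\}$, every $\ell$-confusion satisfies
$$\beta\Pr(A\ne U_m)+I(A;U^m\mid U^{\ell-1})\ge3R_\ell. \tag{6}$$

Here $A$ stands for a true answer. The vector $U^m$ describes a competing target that agrees with the true one on the first $\ell-1$ scales.

**Definition 2 (Nested policy).** Fix a design and put $\gamma=n^{-1/4}$.

1. Build an ordered tree of depth $m$ in which each node of depth $\ell-1$ has $\lceil e^{nr_\ell}\rceil$ children. Label each node of depth $\ell\ge1$ by a word in $\{0,1\}^n$. Given the labels at smaller depths, the bits at depth $\ell$ are independent. Each is drawn from $P(U_\ell\mid U^{\ell-1})$, using the bits of its ancestors in the same coordinate.
2. For a leaf $w$, consider the nodes $v$ of depth $j$ whose path first differs from that of $w$ at depth $\ell$. Let $N_w(\ell,j,Q)$ count those for which the $j$ labels on the path to $v$, together with the label of $w$, have joint type $Q$. We read $Q$ as a law of $(U^j,A)$.
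3. Keep $w$ if the joint type of the labels on its own path is within $\gamma$ of $P$ in every entry, and if for all $\ell\le j$ and all $Q$,
$$N_w(\ell,j,Q)\le\exp\big\{n\big(r_\ell+\dots+r_j-I_Q(A;U^j\mid U^{\ell-1})+\gamma\big)\big\}. \tag{7}$$
4. List the labels of the kept leaves from left to right, and use them as in Theorem 1(a).

**Theorem 3.** *If the design is admissible, then for some outcome of the labels the nested policy satisfies*
$$\sup_x\mathbb E[(\hat X_n-x)^2\mid X=x]\le e^{-2nR_1+o(n)}.$$

It remains to find good designs. Two levels are enough to beat (1). A number of levels growing like $\ln\beta$ reaches the order allowed by Theorem 2.

**Theorem 4.**

(a) *If $0<Z<(\sqrt{33}-5)/2$, there is an admissible design with $m=2$ and $2R_1>E_{\rm M}$.*

(b) *As $\beta\to\infty$, there are admissible designs with $2R_1\ge2\ln2-(13.52+o(1))/\beta$.*

The terms $o(1)$ in Theorem 2, Proposition 1 and Theorem 4 depend only on $\beta$. Combining these statements with Theorem 3 gives the main result.

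**Corollary 1.** *The bounds (2) and (3) hold. There is an absolute constant $\beta_0$ such that, on every binary input channel with $\beta\ge\beta_0$, the nested policy has a strictly larger exponent than the best separated policy and the best parity policy. For the binary symmetric channel with $p$ small enough,*
$$\frac{6.5}{\ln(1/p)}\le2\ln2-E^*\le\frac{27.1}{\ln(1/p)}.$$

The last display uses $\beta=\frac12\ln(1/p)+O(1)$. The comparison with separated policies holds for all block codes, so it does not depend on whether the expurgated exponent is optimal.

## 5. Non-Uniform Distribution

The bound of Theorem 3 is uniform in $x$. After rescaling, it holds for every prior with bounded support. If the prior has exponential tails, apply the policy to $X$ clipped to $[-Kn,Kn]$. This multiplies the bound by $(2Kn)^2$ and adds at most $4\,\mathbb E[X^2;|X|>Kn]$, which is $O(4^{-n})$ for a large constant $K$.

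Conversely, suppose that the prior has a density. This density is bounded below on some bounded set $S$ of positive length. The proof of Theorem 1(b) then applies with $S$ in place of $[0,1]$, and only constants change. Hence (2), (3) and (4) hold for every density with exponential tails, including the Gaussian.

## 6. Conclusion

Unequal protection of the digits of the target improves the best known non-adaptive distortion exponent whenever $Z<0.372$. At low noise the nested policy loses the optimal order $1/\beta$, which separated and parity policies cannot do.

The exact exponent is not determined. The constants in (3) differ by a factor of about $4.1$. The gain in (2) is proved to be positive but has not been optimized, and we do not know whether (1) can be improved for $Z\ge(\sqrt{33}-5)/2$.

## 7. Appendix

### 7.1 Proof of Theorem 1

Let $W_c$ be the output density for the word $c$. Then $\int\sqrt{W_cW_{c'}}=Z^{d(c,c')}$.

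**Upper bound.** Suppose that $x$ lies in interval $i$. Interval $j$ is selected with probability at most
$$\int W_{c_i}\mathbf 1\{W_{c_j}\ge W_{c_i}\}\le Z^{d(c_i,c_j)}.$$
The error is then at most $(|i-j|+1)/M$. Summing over $j$ proves (a).

**Lower bound.** Let $D(x)=\mathbb E[(\hat X_n-x)^2\mid X=x]$. Since $(y-x)^2+(y-x')^2\ge(x-x')^2/2$ for every real $y$,
$$D(x)+D(x')\ge\frac{(x-x')^2}2\int\min(W_{c(x)},W_{c(x')}). \tag{8}$$

Let $\sigma^2$ be the variance of $L=\ln(f_1/f_0)$ under the density $\sqrt{f_0f_1}/Z$. It is finite, because $e^{L/2}$ and $e^{-L/2}$ are integrable under that density.

Take words $c,c'$ of equal weight at distance $d$, and put $\Lambda=\ln(W_c/W_{c'})$. Under the density $\sqrt{W_cW_{c'}}/Z^d$, the variable $\Lambda$ is a signed sum of $d$ independent copies of $L$, with as many plus signs as minus signs. It has mean zero and variance $d\sigma^2$. Jensen's inequality gives
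$$\int\min(W_c,W_{c'})=Z^d\,\mathbb E\,e^{-|\Lambda|/2}\ge Z^de^{-\sigma\sqrt n/2}. \tag{9}$$

Note that $D_n>0$, since $c$ takes finitely many values. The set $\{x:D(x)\le2D_n\}$ has length at least $1/2$. It contains a set $G$, of length at least $1/(2n+2)$, on which $c(x)$ has constant weight. Put $\Delta=3\sqrt{D_n}\,e^{\sigma\sqrt n/4}$. By (8) and (9), for $x,x'\in G$,
$$(x-x')^2Z^{d(c(x),c(x'))}\le8D_ne^{\sigma\sqrt n/2}<\Delta^2.$$

Choose a maximal family $x_1<\dots<x_M$ in $G$ with gaps at least $\Delta$. By maximality, $2\Delta M\ge1/(2n+2)$. Since $|x_i-x_j|\ge|i-j|\Delta$, the words $c_i=c(x_i)$ satisfy $|i-j|^2Z^{d(c_i,c_j)}<1$. This proves (b). ∎

### 7.2 Proof of Theorem 2

Let $S^{+t}$ be the set of words within distance $t$ of $S\subset\{0,1\}^n$. Harper's theorem [11] states that
$$|S|\ge\sum_{i\le k}\binom ni\quad\Longrightarrow\quad|S^{+t}|\ge\sum_{i\le k+t}\binom ni .$$
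Consequently, for fixed $a\in[0,1/2]$ and $\tau>0$, and for $t=\tau n+O(1)$,
$$|S|\ge e^{nh(a)-o(n)}\quad\Longrightarrow\quad|S^{+t}|\ge e^{nh(\min(a+\tau,1/2))-o(n)}. \tag{10}$$

**Blocks.** Assume $E^*>0$, and work along a subsequence that realizes $E^*$. Fix $\eta>0$ and an integer $J\ge2$ with $J\eta<E^*/2$. Put $K=\lceil e^{n\eta}\rceil$. For large $n$, Theorem 1(b) provides at least $(2K)^J$ words. Keep those with indices
$$1+\sum_{j=0}^{J-1}k_j(2K)^j,\qquad0\le k_j<K.$$
A *$j$-block* is the set of kept words with prescribed $k_j,\dots,k_{J-1}$. A $0$-block is a single word, and a $(j+1)$-block is a union of $K$ different $j$-blocks.

If the highest digit in which two indices differ is $i$, then the indices differ by at least
$$(2K)^i-(K-1)\frac{(2K)^i-1}{2K-1}\ge\frac{(2K)^i+1}2\ge K^i.$$
So different $j$-blocks are at distance greater than $2j\eta n/\beta$. Their neighbourhoods of radius $t_j=\lfloor j\eta n/\beta\rfloor$ are therefore disjoint.

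**Growth.** We construct numbers $a_j\in[0,1/2]$, independent of $n$, such that $|S^{+t_j}|\ge e^{nh(a_j)-o(n)}$ for all $j$-blocks $S$. Start with $a_0=0$.

Suppose that $a_j$ is given, with $j<J$, and let $S$ be a $(j+1)$-block. Disjointness gives
$$2^n\ge|S^{+t_j}|\ge e^{n(h(a_j)+\eta)-o(n)}.$$
Hence $h(a_j)+\eta\le\ln2$, and there is $a_j'\in[a_j,1/2]$ with $h(a_j')=h(a_j)+\eta$. By (10) we may take $a_{j+1}=\min(a_j'+\eta/\beta,1/2)$.

The same inequality shows that $a_j<1/2$ for all $j<J$. Thus $a_{j+1}=a_j'+\eta/\beta$ for $j\le J-2$.

**Summation.** The function $\psi=\beta/(\beta+\lambda)$ increases from $0$ to $1$ on $[0,1/2]$. The integrand in (4) equals both $\lambda\psi$ and $\beta(1-\psi)$. Use the first form on $[a_j,a_j']$ and the second on $[a_j',a_{j+1}]$. For $j\le J-2$ this gives
$$\int_{a_j}^{a_{j+1}}\frac{\beta\lambda}{\beta+\lambda}\ge\eta\,\psi(a_j)+\eta\,\big(1-\psi(a_{j+1})\big).$$
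The right sides telescope, so the integral over $[0,1/2]$ is at least $(J-2)\eta$. Letting $\eta\to0$ and $J\eta\to E^*/2$ proves (4).

Finally, $\int_0^{1/2}\lambda=\ln2$. By monotone convergence,
$$\beta\Big(2\ln2-2\int_0^{1/2}\frac{\beta\lambda}{\beta+\lambda}\Big)=2\int_0^{1/2}\frac{\beta\lambda^2}{\beta+\lambda}\ \longrightarrow\ \int_0^1\lambda^2=\frac{\pi^2}3 .$$
The last integral is the variance of the standard logistic law. ∎

### 7.3 Proof of Proposition 1

By the Cauchy–Schwarz inequality, any two words satisfy
$$\int\min(W_c,W_{c'})\ge\tfrac12Z^{2d(c,c')}. \tag{11}$$
Let $E>0$, and fix $\eta\in(0,1)$ with $\eta\beta\ge1$. For both families we show that
$$\frac E2+\frac{(1-\eta)E}{4\beta}\ln(\eta\beta)\le\ln2. \tag{12}$$
The proposition follows on taking $\eta=1/\ln\beta$.

**Separated policies.** Discard the worse half of the codewords. At least $e^{nE/2-o(n)}$ remain, each with error probability at most $e^{-nE+o(n)}$. The error probabilities of two codewords add up to at least the left side of (11). So the remaining codewords are at mutual distance at least $nE/(2\beta)-o(n)$. In particular they are distinct, and $E\le2\ln2$.

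Balls of a suitable radius $t=nE/(4\beta)-o(n)$ around them are disjoint. Each ball has at least $(n/t)^t\ge\beta^t$ points, and (12) follows.

**Parity policies.** Write $c(x)=\sum_kx_kg_k$ over $\mathbb F_2$, where $x_k$ are the digits of $x$. Suppose that $D_n\le e^{-nE}$ for infinitely many $n$, and put $K=\lfloor nE/\ln4\rfloor-2$.

Let $T\subset\{1,\dots,K\}$ have least element $k$, and let $X'$ be $X$ with the digits in $T$ flipped. Then $X'$ is uniform and $\mathbb E(X-X')^2\ge4^{-k}$. By (8) and (11), the weight $d_T$ of $\sum_{j\in T}g_j$ satisfies
$$2\beta d_T\ge nE-k\ln4-\ln8>0 .$$
Thus $g_1,\dots,g_K$ are linearly independent, and $K\le n$.

Put $k_0=\lfloor\eta K\rfloor$, and let $V$ be the span of $g_{k_0+1},\dots,g_K$. The $2^{k_0}$ cosets of $V$ in the span of $g_1,\dots,g_K$ have disjoint neighbourhoods of a radius $t=(1-\eta)nE/(4\beta)-O(1)$.

At least $k_0$ coordinates lie outside an information set of $V$. Flipping $t$ of these shows that each neighbourhood has at least $|V|\binom{k_0}t$ points. For large $n$ we have $k_0/t\ge\eta\beta$. Hence $2^K(\eta\beta)^t\le2^n$, which gives (12). ∎

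### 7.4 Proof of Theorem 3

**Most leaves are kept.** Fix a leaf $w$. By Chebyshev's inequality, the type of its path is within $\gamma$ of $P$ with probability $1-o(1)$.

Condition on the labels of this path. Let $v$ be a node of depth $j$ whose path first differs from it at depth $\ell$. At most $e^{nH_Q(U^j\mid U^{\ell-1},A)}$ choices of the labels at depths $\ell,\dots,j$ on the path to $v$ produce the type $Q$. Each such choice has probability at most $e^{-nH_Q(U^j\mid U^{\ell-1})}$ [10, Ch. 2]. Therefore
$$\mathbb E\,N_w(\ell,j,Q)\le2^m\exp\big\{n\big(r_\ell+\dots+r_j-I_Q(A;U^j\mid U^{\ell-1})\big)\big\}.$$

By Markov's inequality, each instance of (7) fails with probability at most $2^me^{-n\gamma}$. There are polynomially many instances, so $w$ is kept with probability $1-o(1)$. Fix labels for which at least half of the leaves are kept. The number of kept leaves is then $M\ge\frac12e^{nR_1}$.

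**Kept leaves are well separated.** Let $w,w'$ be kept leaves whose paths first differ at depth $\ell$. Let $Q$ be the joint type of the labels on the path to $w'$ and the label of $w$.

Both paths have types close to $P$, so $Q$ meets the two marginal conditions of Definition 1 up to $2^m\gamma$. For each $j\ge\ell$, the node of depth $j$ on the path to $w'$ makes the corresponding count in (7) at least $1$. So $Q$ meets (5) up to $\gamma$.

It follows that, uniformly over such pairs,
$$\beta\,Q(A\ne U_m)+I_Q(A;U^m\mid U^{\ell-1})\ge3R_\ell-o(1). \tag{13}$$
Otherwise, by compactness and continuity, a sequence of such types would converge to an $\ell$-confusion that violates (6).

For given $w$ and $Q$, inequality (7) with $j=m$ bounds the number of leaves $w'$. Each of them has $Z^{d(w,w')}=e^{-n\beta Q(A\ne U_m)}$, where $d(w,w')$ is the distance between the labels. Using (13) and summing over types, we get
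$$\sum_{w'}Z^{d(w,w')}\le e^{-2nR_\ell+o(n)},$$
where the sum runs over the kept leaves whose path first differs from that of $w$ at depth $\ell$.

**Distortion.** The leaves $w$ and $w'$ descend from one node of depth $\ell-1$. Their positions $i,i'$ in the list therefore satisfy $|i-i'|+1\le2^me^{nR_\ell}$. So each of the $m$ values of $\ell$ contributes at most $e^{o(n)}$ to the sum in Theorem 1(a). The distortion at every $x$ is at most $M^{-2}e^{o(n)}\le e^{-2nR_1+o(n)}$. ∎

### 7.5 Proof of Theorem 4(a)

**The optimizer in (1).** For $|t|\le1$ let
$$\phi(t)=\ln2-h\Big(\frac{1-t}2\Big)=\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2 .$$
This is the mutual information of two uniform bits with correlation $t$. It is strictly convex, $\phi'=\operatorname{artanh}$, and $\phi(t)=t^2/2+O(t^4)$.

Put $\theta_\rho=\tanh(\beta/(2\rho))$, so that $1+\theta_\rho=2/(1+Z^{1/\rho})$. Differentiation shows that
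$$e(\rho):=\min_{|t|\le1}\Big[\beta\frac{1-t}2+\rho\,\phi(t)\Big]=\rho\ln(1+\theta_\rho). \tag{14}$$
The only minimizer is $t=\theta_\rho$, and $e'(\rho)=\phi(\theta_\rho)$.

Since $e\le\beta/2$, the maximum in (1) is attained. Fix a maximizer $\rho\ge1$, and write
$$\theta=\theta_\rho,\qquad R=\frac{E_{\rm M}}2=\frac{e(\rho)}{\rho+2}.$$
We claim that
$$\theta(1+\theta)>\frac{2\rho}{\rho+2}. \tag{15}$$

If $\rho=1$, then $\theta=(1-Z)/(1+Z)$, and (15) reads $Z^2+5Z-2<0$. This is the hypothesis.

If $\rho>1$, stationarity gives $R=\phi(\theta)$, so $\rho/(\rho+2)=\phi(\theta)/\ln(1+\theta)$. Then (15) reduces to
$$-\ln(1-\theta)>(1+\theta)\ln(1+\theta).$$
Both sides vanish at $0$, and their derivatives satisfy $1/(1-\theta)>1+\ln(1+\theta)$ on $(0,1)$. This proves the claim.

**The design.** Let $U_1,U_2$ be uniform bits with a small correlation $\mu>0$. Put $s=\mu/(1+\theta)$ and
$$G=2s\mu-\ln\frac{\cosh2s+Z^{1/\rho}}2-2\phi(\mu)=\ln(1+\theta)-\frac{\theta\mu^2}{1+\theta}+O(\mu^4).$$
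Set $r_2=\rho G/(\rho+2)$. Then
$$R-r_2=\frac\rho{\rho+2}\cdot\frac{\theta\mu^2}{1+\theta}+O(\mu^4),\qquad\phi(\theta\mu)=\frac{\theta^2\mu^2}2+O(\mu^4).$$
By (15), we can fix $\mu$ so small that $r_2>0$ and
$$0<R-r_2<\phi(\theta\mu). \tag{16}$$
Set $r_1=R-r_2+\varepsilon$, so that $R_1=R+\varepsilon$. We show that the design is admissible for small $\varepsilon>0$. Below, $\delta=\Pr(A\ne U_2)$.

**Level 2.** Take a $2$-confusion and put $I=I(A;U_2\mid U_1)$. Given either value of $U_1$, the signs $\xi=(-1)^{A+U_1}$ and $\zeta=(-1)^{U_2+U_1}$ both have mean $\mu$. Let $Q$ be their conditional law and $\nu$ the uniform law on $\{\pm1\}^2$. Their mutual information under $Q$ is $D(Q\|\nu)-2\phi(\mu)$.

Apply the inequality $D(Q\|\nu)\ge\mathbb E_QF-\ln\mathbb E_\nu e^F$ to
$$F=s(\xi+\zeta)-\frac\beta\rho\mathbf 1\{\xi\ne\zeta\},\qquad \mathbb E_\nu e^F=\frac{\cosh 2s+Z^{1/\rho}}2 .$$
Averaging over $U_1$ gives $\beta\delta+\rho I\ge\rho G=(\rho+2)r_2$. Since $I\le r_2$ by (5), and $\rho\ge1$, we obtain $\beta\delta+I\ge3r_2$. This is (6).

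**Level 1.** Suppose that (6) fails for a sequence $\varepsilon\downarrow0$. Take a limit point of the violating $1$-confusions, and put $I=I(A;U_1,U_2)$. In the limit $A$ is uniform, and
$$I(A;U_1)\le R-r_2,\qquad I\le R,\qquad\beta\delta+I\le3R .$$
The last two inequalities give $\beta\delta+\rho I\le(\rho+2)R=e(\rho)$. On the other hand,
$$I=\phi(1-2\delta)+I(A;U_1\mid U_2).$$
By (14), this forces $1-2\delta=\theta$ and $I(A;U_1\mid U_2)=0$.

So $A$ and $U_1$ are uniform bits with correlation $\theta\mu$, and $I(A;U_1)=\phi(\theta\mu)$. This contradicts (16). The design is therefore admissible for small $\varepsilon>0$, and $2R_1=E_{\rm M}+2\varepsilon$. ∎

### 7.6 Proof of Theorem 4(b)

**The design.** Let $\beta$ be large. Put $m=\lceil\log_{13}\beta\rceil$, $\beta'=\beta-3\ln\beta$, and
$$\alpha_\ell=\tfrac12\,13^{-\ell}\quad(0\le\ell<m),\qquad\alpha_m=0 .$$
Thus $1/(2\beta)<\alpha_{m-1}\le13/(2\beta)$.

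Let $U_1,\dots,U_m$ be a Markov chain of uniform bits in which $U_\ell$ and $U_{\ell+1}$ have correlation $(1-2\alpha_\ell)/(1-2\alpha_{\ell+1})$. Then
$$\Pr(U_\ell\ne U_m)=\alpha_\ell,\qquad H(U_m\mid U^{\ell-1})=h(\alpha_{\ell-1}).$$
For $1\le\ell\le m$ define
$$\varepsilon_\ell=\frac{2h(\alpha_{\ell-1})}{\beta'},\qquad r_\ell=h(\alpha_{\ell-1})-h(\alpha_\ell+\varepsilon_\ell).$$

We have $h(a)\le a\ln(e/a)$ on $(0,1]$, and $h(a)\ge a$ on $[0,1/2]$. For large $\beta$ these give
$$\beta^{-2}\le\varepsilon_\ell\le\frac{2\ln(2e\beta)}{\beta'}\,\alpha_{\ell-1}\le\frac{\alpha_{\ell-1}}2 .$$
Hence $\alpha_\ell+\varepsilon_\ell<\alpha_{\ell-1}\le1/2$ and $r_\ell>0$. Telescoping shows that $R_\ell\le h(\alpha_{\ell-1})$.

**Admissibility.** Take an $\ell$-confusion and put $\delta=\Pr(A\ne U_m)$. Its marginal condition gives $H(A\mid U^{\ell-1})=h(\alpha_{\ell-1})$.

If $\delta<\varepsilon_\ell$, then $\Pr(A\ne U_\ell)<\alpha_\ell+\varepsilon_\ell$. In that case
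$$I(A;U^\ell\mid U^{\ell-1})\ge h(\alpha_{\ell-1})-h\big(\Pr(A\ne U_\ell)\big)>r_\ell,$$
which contradicts (5). So $\delta\ge\varepsilon_\ell\ge\beta^{-2}$, and consequently $h(\delta)\le3\delta\ln\beta$. It follows that
$$\beta\delta+I(A;U^m\mid U^{\ell-1})\ge\beta\delta+h(\alpha_{\ell-1})-h(\delta)\ge\beta'\varepsilon_\ell+h(\alpha_{\ell-1})=3h(\alpha_{\ell-1}).$$
The right side is at least $3R_\ell$, which proves (6).

**The rate.** By concavity of $h$,
$$\ln2-R_1=\sum_{\ell=1}^m\big[h(\alpha_\ell+\varepsilon_\ell)-h(\alpha_\ell)\big]\le\sum_{\ell=1}^{m-1}\varepsilon_\ell\lambda(\alpha_\ell)+h(\varepsilon_m)\le\frac{2\kappa}{\beta'}+O\Big(\frac{\ln^2\beta}{\beta^2}\Big),$$
where
$$\kappa=\sum_{\ell\ge1}h\big(\tfrac12\,13^{1-\ell}\big)\,\ln(2\cdot13^\ell-1).$$

The first four terms of $\kappa$ are less than $2.232$, $0.949$, $0.170$ and $0.024$. The $\ell$-th term is at most $a\ln^2(13/a)$ with $a=\frac1213^{1-\ell}$. This bound is below $0.0033$ at $\ell=5$, and from there on consecutive bounds have ratio below $0.11$. So the remaining terms add up to less than $0.004$, and $\kappa<3.38$. Therefore
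$$2\ln2-2R_1\le\frac{13.52+o(1)}\beta .$$
∎

### 7.7 The form of Merhav's bound

Let $E_0$ and $E_x$ be Gallager's random coding and expurgated functions, maximized over the input law. For squared error, the exponent in [3, Theorem 2] is the larger of
$$\sup_{0\le\rho\le1}\frac{2E_0(\rho)}{\rho+2}\qquad\text{and}\qquad\sup_{\rho\ge1}\frac{2E_x(\rho)}{\rho+2}.$$
For binary inputs $E_x(\rho)=\rho\ln\frac2{1+Z^{1/\rho}}$, so the second quantity is $E_{\rm M}$. We check that the first is never larger.

Put $R_0=\ln\frac2{1+Z}$, and define the densities
$$g=\frac{(\sqrt{f_0}+\sqrt{f_1})^2}{2+2Z},\qquad v_x=\frac{\sqrt{f_x}\,(\sqrt{f_0}+\sqrt{f_1})}{1+Z}\quad(x=0,1).$$
The inequalities of Hölder and Jensen give
$$E_0(\rho)\le\max_x\Big[-(1+\rho)\ln\int f_x^{\frac1{1+\rho}}g^{\frac\rho{1+\rho}}\Big]\le\max_x\big[D(v_x\|f_x)+\rho D(v_x\|g)\big].$$
Since $v_x^2=e^{R_0}f_xg$, the two divergences add up to $R_0$.

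Write $v_x/g=1+u$. Then $|u|\le1$, $\int gu=0$ and $\int gu^2=e^{R_0}-1\ge R_0$. The inequality $(1+u)\ln(1+u)\ge u+u^2/3$, valid for $|u|\le1$, gives $D(v_x\|g)\ge R_0/3$.

For $\rho\le1$ we conclude that $E_0(\rho)\le(\rho+2)R_0/3$. The first quantity is thus at most $2R_0/3$, which is the value of the expression in (1) at $\rho=1$. ∎
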